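# Incremental k-Center Clustering with Expected Approximation Ratio 2 + ε and Constant Worst-Case Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study k-center clustering in general metric spaces under point insertions, when only a constant number of centers may be replaced after each insertion. The best known approximation ratio under this restriction, with or without randomization, is $3+\sqrt5\approx 5.24$. It is due to Grilnberger and Skarlatos [APPROX '26], whose algorithm has recourse 1.

For every $\varepsilon>0$, we give a randomized polynomial-time algorithm with worst-case recourse $\mathrm{poly}(1/\varepsilon)$. Against an oblivious adversary, its expected approximation ratio after each insertion is at most $2+\varepsilon$. The recourse bound holds with certainty and does not depend on $k$, the number of points, or the metric. Unless $\mathrm{NP}=\mathrm{RP}$, the factor 2 cannot be improved even with unlimited recourse.

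We also give a deterministic algorithm, valid against an adaptive adversary, with approximation ratio $4+\varepsilon$ and worst-case recourse $O(\log(1/\varepsilon))$.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Consistent Clustering, k-Center, Worst-Case Recourse, Randomized Algorithms

## 1 Introduction

The k-center problem asks for at most $k$ *centers* among $n$ points of a metric space, chosen to minimize the largest distance from a point to its nearest center. Its static approximability is settled: ratio 2 is attainable in polynomial time [7, 11], and every smaller constant is NP-hard [12].

In the *incremental* setting the points arrive one at a time, and a solution is needed after every arrival. Recomputing it from scratch preserves the ratio 2, but one arrival may then replace all the centers. *Consistent clustering*, introduced by Lattanzi and Vassilvitskii [15], asks how much quality must be given up to keep the solution stable.

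**Worst-case recourse.** The *recourse* of an update is the number of centers it replaces. A worst-case bound applies to every single update, so it rules out occasional large changes. The known incremental algorithms with constant worst-case recourse all lose a factor of more than 2.5 over the static ratio. We ask whether this loss is necessary:

> *Can an incremental algorithm approach the static approximation ratio while replacing only a constant number of centers per insertion?*

### 1.1 Upper Bounds

The doubling algorithm of Charikar, Chekuri, Feder, and Motwani [4] has ratio 8. Its randomized version has expected ratio $2e\approx5.44$ against an oblivious adversary. Forster and Skarlatos [6] showed that the doubling algorithm can be run with recourse 1, and they improved the ratio to 6. Grilnberger and Skarlatos [9] then obtained $3+\sqrt5$, again with recourse 1, which also beats the randomized bound. They proposed determining the best ratio for a fixed worst-case recourse. When deletions are allowed as well, the known ratios for constant worst-case recourse are considerably larger [14, 6, 8].

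Ratio $2+\varepsilon$ is known for insertions [16, 10] and for arbitrary updates [1]. These algorithms keep separate solutions for several guesses of the optimal cost, and a change of guess may replace every center.

Our main result answers the question above positively, for the expected ratio used in [4].

▶ **Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is a randomized incremental algorithm that, given a point set $P$ in a metric space subject to point insertions and an integer $k\ge1$, maintains a set $S\subseteq P$ with $|S|\le k$ such that:*

- *For every insertion sequence fixed in advance and every fixed time, the expected approximation ratio of $S$ is at most $2+\varepsilon$. Moreover, the ratio at that time is at most $2+\varepsilon$ with probability at least $1-\varepsilon$.*
- *For every outcome of the random choices, the worst-case recourse is $O(\varepsilon^{-5}\log^2(1/\varepsilon))$ and the approximation ratio never exceeds 44.*
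- *For fixed $\varepsilon$, the worst-case update time is $O(nk)$.*

Our second result holds at all times simultaneously and against an adaptive adversary.

▶ **Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a deterministic incremental algorithm that, given a point set $P$ in a metric space subject to point insertions and an integer $k\ge1$, maintains a set $S\subseteq P$ with $|S|\le k$ such that:*

- *The set $S$ is a $(4+\varepsilon)$-approximate k-center solution.*
- *The worst-case recourse is $O(\log(1/\varepsilon))$.*
- *The worst-case update time is $O(nk)$.*

*With other parameters, the same algorithm has ratio 4 and worst-case recourse $O(\log (k+1))$.*

Both algorithms store points that are not centers and may later make them centers. Their update time therefore depends on $n$, whereas that of [9] is $O(k^2)$. We do not improve the ratio for recourse exactly 1. We also leave open whether $2+\varepsilon$ is attainable with constant worst-case recourse deterministically, or under deletions.

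### 1.2 Lower Bounds

Grilnberger and Skarlatos [9] proved that a ratio below $\sqrt2$ requires recourse $k$. They also noted that constructions of Kozma [13] for nested solutions give lower bounds in the incremental setting. For polynomial-time algorithms, the static hardness [12] excludes every expected ratio below 2 unless $\mathrm{NP}=\mathrm{RP}$ (Section 6). Together with Theorem 1, this determines the threshold.

▶ **Corollary 3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Among randomized polynomial-time incremental k-center algorithms with constant worst-case recourse, the infimum of the expected approximation ratio against an oblivious adversary is exactly 2.*

## 2 Preliminaries

Distinct points of a metric space $(\mathcal X,\mathrm{dist})$ arrive at times $t=1,2,\dots$, and $P_t$ is the set of the first $t$ points. An initial point set is handled by inserting its points during preprocessing. Distance evaluations and arithmetic operations, including logarithms, take unit time. Ties are broken by a fixed deterministic rule.

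For $S\subseteq\mathcal X$, let $\mathrm{cost}(S)=\max_{p\in P}\mathrm{dist}(p,S)$, with $\mathrm{cost}(\emptyset)=\infty$. The optimal cost $R^*$ is the minimum of $\mathrm{cost}(S)$ over $S\subseteq P$ with $|S|\le k$. As in [9], we compare against the *improper* optimum $\hat R^*$, for which the centers may be any points of $\mathcal X$. It satisfies $\hat R^*\le R^*$ and never decreases under insertions.

The recourse at time $t$ is $|S_t\setminus S_{t-1}|$, where $S_t$ is the solution after that insertion. If exactly $\min\{k,|P|\}$ centers are required, a discarded center can be kept until its place is needed. This increases neither the cost nor the recourse.

Let $\mathrm{sep}(X)$ be the smallest distance between two distinct points of $X$, with $\mathrm{sep}(X)=\infty$ if $|X|\le1$.

▶ **Definition 4** (net). *An $r$-net of $Q$ is a set $N\subseteq Q$ such that $\mathrm{sep}(N)>r$ and every point of $Q$ is within distance $r$ of $N$.*

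Every $X\subseteq Q$ with $\mathrm{sep}(X)>r$ can be extended greedily to an $r$-net of $Q$.

▶ **Lemma 5** ([7, 11]). *If $X\subseteq P$ and $|X|>k$, then $\mathrm{sep}(X)\le2\hat R^*$.*

**Proof.** In any solution with at most $k$ centers, two points of $X$ have the same nearest center. Their distance is at most twice the cost. ◀

## 3 Technical Overview

### 3.1 Randomized Algorithm

We maintain a *target* solution that may change a great deal in one step. The actual solution follows it at constant speed. Such gradual transitions are a known way to bound worst-case recourse [17, 8, 5]. During a transition, however, we can guarantee only a large constant ratio. The main task is thus to ensure that, at any time the adversary has fixed, a transition is unlikely to be in progress.

**Nested nets and slack.** The adversary can raise the optimal cost at a moment of its choice, so moving to a larger radius must not start a transition. We therefore keep nested nets for the radii $(1+\delta)^i$, where $\delta=\Theta(\varepsilon)$. Moving to a larger radius then only removes centers. Nested nets also underlie the algorithms of [14, 3].

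New points make the nets outdated, and repairing one net may change all the finer ones. But a net with $k-m$ points need not be repaired for $m$ insertions. If it is needed during this time, its $m$ unused places can hold one existing center for each new point. We call $m$ the *slack*. A repair changes only $O(m+1)$ points of the target, because the net itself is retained.

**Random repair times.** A net with slack $m$ is repaired about once every $m$ insertions, at times given by a private random offset. The resulting transition occupies only a small fraction of this period. Crucially, the slack of a net depends on the offsets of the coarser nets but not on its own offset. Hence a transition caused by this net is unlikely to include the adversary's time.

**A constant number of radii.** For a union bound, we need a constant number of nets. We group the radii into long blocks and use one block at a time. When a block is exhausted, the current centers replace all earlier points. The resulting error is significant only while the optimum is close to the beginning of a block. A random shift of the blocks, in the spirit of [4], makes this unlikely.

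### 3.2 Deterministic Algorithm

The deterministic algorithm bounds the cost during transitions instead. Its target is a list built by Gonzalez's farthest-point rule [7]. Each target point has a *proxy*, which serves as the actual center. The covering radius of the list and the distance to a proxy are each at most about $2\hat R^*$, which gives ratio about 4.

To prevent proxy errors from accumulating, we divide the list into buckets of doubling size, as in the logarithmic method [2]. A rebuilt bucket is locked until its proxies have caught up. The lock is short enough that rebuilding only the buckets behind it still gives a $(2+\varepsilon)$-approximate target.

## 4 Randomized Incremental k-Center Clustering

This section proves Theorem 1. We use the parameters
$$\delta=\frac{\varepsilon}{112},\qquad L=\Big\lceil\log_{1+\delta}\frac1\delta\Big\rceil,\qquad H=\Big\lceil\frac L\delta\Big\rceil,\qquad \beta=1+\Big\lceil\frac{2H}\delta\Big\rceil,\qquad b=4\beta+1 .$$
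*Level* $i\in\mathbb Z$ has radius $r_i=(1+\delta)^i$. For an integer $m\ge0$, let $T(m)$ be the largest power of two that is at most $m+1$. At the outset, the algorithm draws a uniform *shift* $\sigma\in\{0,\dots,H-1\}$.

**State of the algorithm.** The execution is divided into *phases*. During a phase, the algorithm stores the centers $S$ and the following objects.

- A *working set* $Q\subseteq P$ and a *base* $z\equiv\sigma\pmod H$.
- A level $\ell\in\{z+1,\dots,z+H\}$, which never decreases within the phase. The levels $\ell,\dots,z+H$ are *live*.
- For each live level $i$, a net $N_i$, an earlier copy $F_i\subseteq N_i$ of it, and an offset $\theta_i$. The *slack* of level $i$ is $m_i=k-|N_i|$.
- A *target* $W\subseteq Q$, some of whose points carry a *rank*.
- A scale $\Delta$ and a set $A\subseteq Q$ of *anchors*. These only serve to keep the cost bounded during transitions.

A live level $i$ is *due* at time $t$ if $t\equiv\theta_i\pmod{T(m_i)}$.

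**Invariants for the approximation ratio.** The following hold after every insertion from time $k+1$ on.

- **Invariant 1:** For each live level $i$, the set $N_i$ is an $r_i$-net of $Q$ with at most $k$ points. Moreover, $r_{\ell-1}<2\hat R^*$.
- **Invariant 2:** $F_{z+H}\subseteq\dots\subseteq F_\ell\subseteq W$, $|W|\le k$, and every point of $Q$ is within distance $r_\ell$ of $W$.
- **Invariant 3:** $\mathrm{sep}(A)>2\Delta$, every point of $Q$ is within distance $4\Delta$ of $A$, every anchor is within distance $\Delta$ of $S$, and $|S|\le k$.
- **Invariant 4:** Every point of $P$ is within distance $11r_z$ of $Q$.

### 4.1 Incremental Algorithm

We use two operations.

**Refresh at level $j$.** For $i=j-1,j-2,\dots,\ell$, replace $N_i$ by a greedy extension of $N_{i+1}$ to an $r_i$-net of $Q$. If an extension exceeds $k$ points, set $\ell\leftarrow i+1$ and end the loop. Afterwards, set $F_i\leftarrow N_i$ for $\ell\le i\le j$, and set $W\leftarrow N_\ell$. Give each $w\in W$ the rank $\max\{i\text{ live}:w\in F_i\}$. Note that $N_j$ itself is not modified.

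**Promotion of $w\in W$.** Add $w$ to $S$ if it is not already there. If now $|S|=k+1$, remove a point of $S\setminus W$ so that every anchor remains within distance $\Delta$ of $S$. Lemma 8 shows that such a point exists. A promotion never removes a point of $W$.

#### 4.1.1 Starting a Phase

Up to time $k$, every point is a center. The first phase starts at time $k+1$. A phase that starts on the insertion of $p$ is initialized as follows.

1. Set $Q\leftarrow S\cup\{p\}$.
2. Let $z$ be the largest integer congruent to $\sigma$ modulo $H$ that satisfies at least one of the following conditions:
   - $z$ is the top level of the previous phase;
   - $|Q|=k+1$ and $r_z<\mathrm{sep}(Q)$.
3. Draw new offsets $\theta_{z+1},\dots,\theta_{z+H}$ independently and uniformly from $\{0,\dots,T(k)-1\}$.
4. Let $N_{z+H}$ be an $r_{z+H}$-net of $Q$. Set $\ell\leftarrow z+1$ and refresh at level $z+H$.
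5. Set $S\leftarrow W$. Let $\Delta$ be the smallest number $2^x$, $x\in\mathbb Z$, that is at least $r_\ell$. Let $A$ be a $2\Delta$-net of $Q$.

#### 4.1.2 Adversarial Point Insertion

**Algorithm 1.** Insertion of a point $p$ at time $t>k+1$.

1. Add $p$ to $Q$. For each live level $i$ with $\mathrm{dist}(p,N_i)>r_i$, add $p$ to $N_i$.
2. If $|N_{z+H}|>k$, start a new phase and return. Otherwise, if some live level $i$ has $|N_i|>k$, set $\ell\leftarrow i+1$ for the largest such $i$.
3. Update the target.
   - **Case 1: some live level is due.** Refresh at the highest due level.
   - **Case 2: no live level is due.** For each point $x\ne p$ inserted since $F_\ell$ was last assigned, select the point of $W$ nearest to $x$. The new $W$ consists of $F_\ell$, the selected points, and $p$. Retained points keep their ranks, and $p$ has no rank.
4. If $r_\ell>\Delta$, double $\Delta$ until $\Delta\ge r_\ell$, and then replace $A$ by a $2\Delta$-net of $A$. Afterwards, in either case, add $p$ to $A$ if $\mathrm{dist}(p,A)>2\Delta$.
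5. Promote the point of $W$ nearest to $p$.
6. For each $i\in\{z+1,\dots,z+H\}$, promote $b$ points of rank $i$ from $W\setminus S$, or all of them if there are fewer than $b$.

### 4.2 Analysis of the Incremental Algorithm

We write $m_i(t)$ for the slack of level $i$ immediately after Step 2 at time $t$. This value determines whether the level is due.

#### 4.2.1 Proofs of the Invariants

▶ **Lemma 6.** *Let level $i$ be live when Step 3 begins at time $t$. Let $u<t$ be the time at which $F_i$ was last assigned, and let $\mu=k-|F_i|$. Then:*

*(a) If level $i$ is not due at time $t$, then $t-u\le\mu$.*

*(b) $\mu<4(m_i(t)+1)$.*

**Proof.** No level $j\ge i$ was due strictly between $u$ and $t$, since $F_i$ would then have been assigned. Thus after time $u$ the net $N_i$ changed only in Step 1. Its slack started at $\mu$ and decreased by zero or one per insertion.

For (a), suppose that $t-u\ge T(\mu)$. Then some $s\in(u,t]$ satisfies $s\equiv\theta_i\pmod{T(\mu)}$. As $T(m_i(s))$ divides $T(\mu)$, level $i$ is due at time $s$, a contradiction. Hence $t-u\le T(\mu)-1\le\mu$.

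For (b), let $T=T(m_i(t))$, so that $T\le m_i(t)+1<2T$. Suppose that $\mu+1\ge4T$. Then at least $2T$ consecutive times $s\in(u,t)$ have $m_i(s)+1\in[2T,4T)$. One of them is congruent to $\theta_i$ modulo $2T$, and level $i$ is due at that time. This is a contradiction, so $\mu+1<4T\le4(m_i(t)+1)$. ◀

▶ **Lemma 7.** *Invariants 1 and 2 are satisfied.*

**Proof.** Consider the start of a phase. If $z$ is the previous top level, then its net has just exceeded $k$ points. Otherwise $|Q|=k+1$ and $r_z<\mathrm{sep}(Q)$. In both cases Lemma 5 gives $r_z<2\hat R^*$. If $|Q|=k+1$, the maximality of $z$ gives $r_{z+H}\ge\mathrm{sep}(Q)$. The top net therefore always starts with at most $k$ points.

Step 1 and refreshes preserve the net property. A level whose net exceeds $k$ points ceases to be live. Whenever $\ell$ is raised to $i+1$, more than $k$ points at pairwise distances greater than $r_i$ have been found, so $r_i<2\hat R^*$. This proves Invariant 1.

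In a refresh at level $j$, the new $F_j$ contains the old $F_j$, and hence all copies at higher levels. The new copies at lower levels are nested by construction, and $W=N_\ell$. So Invariant 2 holds after a refresh.

In Case 2, Lemma 6(a) gives $|W|\le|F_\ell|+(t-u)\le k$. The set $F_\ell$ covers, within distance $r_\ell$, all points that were in $Q$ at time $u$. Each later point $x\ne p$ is within distance $r_\ell$ of its selected point, by Invariant 2 at time $t-1$. Finally, $p\in W$. ◀

By the nesting in Invariant 2, the only point that enters $W$ in Case 2 is $p$. It is promoted in Step 5. Consequently, at the end of each insertion, every point of $W\setminus S$ has a rank.

▶ **Lemma 8.** *Every promotion can be carried out, and Invariant 3 is satisfied.*

**Proof.** At the start of a phase, Invariant 3 follows from $S=W$ and $\Delta\ge r_\ell$.

Suppose that Step 4 increases the scale from $\Delta'$ to $\Delta\ge2\Delta'$. Every earlier point of $Q$ is then within distance $4\Delta'+2\Delta\le4\Delta$ of the remaining anchors. After Step 4, the point $p$ is within distance $2\Delta$ of $A$, and $\mathrm{sep}(A)>2\Delta$. The only anchor that may lack a center within distance $\Delta$ is $p$. The point added in Step 5 provides one.

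It remains to find a removable center when $|S|=k+1$. The balls of radius $\Delta$ around the anchors are disjoint. Each contains a point of $S$ and, by Invariant 2, a point of $W$. For each ball that contains no point of $S\cap W$, mark one point of $S$ in it. Each such ball contains a point of $W\setminus S$, so at most $|W\setminus S|$ points are marked. Since
$$|S\cap W|+|W\setminus S|=|W|\le k<|S|,$$
some point of $S\setminus W$ is unmarked. Removing it leaves a center in every ball. ◀

▶ **Lemma 9.** *Invariant 4 is satisfied, and $\mathrm{cost}(S)\le10r_\ell+11r_z\le44\hat R^*$. If $W\subseteq S$, then $\mathrm{cost}(S)\le r_\ell+11r_z$.*

**Proof.** We always have $\Delta<2r_\ell$. By Invariant 3, every point of $Q$ is within distance $5\Delta<10r_\ell$ of $S$. If $W\subseteq S$, Invariant 2 improves this to $r_\ell$. So both cost bounds hold whenever Invariant 4 does.

In the first phase $Q=P$. Within any phase, each new point joins $Q$. When a phase with base $z$ ends, its last solution has cost at most
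$$10r_{z+H}+11r_z\le11r_{z+H},$$
because $r_z\le\delta r_{z+H}$. This solution and the new point form the next working set, and the next base is at least $z+H$. Invariant 4 follows by induction.

Finally, $r_z\le r_{\ell-1}<2\hat R^*$ gives $10r_\ell+11r_z\le(20(1+\delta)+22)\hat R^*\le44\hat R^*$. ◀

#### 4.2.2 Worst-Case Recourse and Update Time

▶ **Lemma 10.** *The worst-case recourse is at most $1+Hb=O(\varepsilon^{-5}\log^2(1/\varepsilon))$. For fixed $\varepsilon$, the worst-case update time is $O(nk)$.*

**Proof.** At the start of a phase, the new solution is a subset of the old solution together with $p$. At any other time, centers are added only by the at most $1+Hb$ promotions. We have $H=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $b=O(H/\varepsilon)$.

An insertion computes at most $H+1$ nets, each stopped after at most $k+1$ points. This takes $O(Hnk)$ time. There are $O(k)$ anchors, so each promotion takes $O(k^2)$ time, as does Case 2. ◀

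#### 4.2.3 Approximation Ratio

Fix the insertion sequence and a time $t>k$, and consider the phase containing $t$. For a level $j$ of this phase, let $u_j$ be the last time up to $t$ at which a level above $j$ was due. If there is no such time, let $u_j$ be the start of the phase.

▶ **Definition 11** (late level). *A time $s\in(u_j,t]$ is* critical *for level $j$ if the level is live when Step 3 begins at time $s$ and*
$$m_j(s)+1>\beta(t-s+1).$$
*Level $j$ is* late *if it is due at one of its critical times.*

▶ **Lemma 12.** *If no level is late, then $W\subseteq S$ at the end of time $t$.*

**Proof.** Let $M_i(s)$ be the number of points of rank $i$ in $W\setminus S$ at the end of time $s$. It is zero at the start of the phase. It can increase only through a refresh at a level $j\ge i$.

Suppose that $M_i(t)>0$. Let $s\le t$ be the latest time after the start of the phase such that $M_i(s-1)=0$ or a refresh at a level above $i$ occurs at time $s$. Then $M_i$ is positive at the end of each of the times $s,\dots,t$. Step 6 therefore promotes $b(t-s+1)$ points of rank $i$ during these times. We count the points available for these promotions.

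At time $s$ there is a refresh at some level $j\ge i$. No level above $j$ is due in $[s,t]$, so $s>u_j$. Since level $j$ is not late,
$$m_j(s)+1\le\beta(t-s+1).$$
There are two cases.

- If $j>i$, then after the refresh all points of rank $i$ lie in $W\setminus N_j$. There are at most $m_j(s)$ of them.
- If $j=i$, then $M_i(s-1)=0$. The points that acquire rank $i$ lie in $N_i\setminus F_i$, where $F_i$ is the copy before the refresh. By Lemma 6(b), there are fewer than $4(m_i(s)+1)$ of them.

In both cases, at most $4\beta(t-s+1)$ points of rank $i$ are outside $S$ just after this refresh.

During $(s,t]$, points acquire rank $i$ only through refreshes at level $i$. Each such point was inserted after time $s$, so there are at most $t-s$ of them. The total is less than $(4\beta+1)(t-s+1)=b(t-s+1)$, a contradiction. ◀

▶ **Lemma 13.** *The probability that some level is late is at most $\delta$.*

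**Proof.** Fix a phase number, and condition on $\sigma$ and on the offsets of all earlier phases. This determines the starting time of the phase, its base, and its initial working set. The top net changes only in Step 1, so its evolution is determined as well. In particular, the conditioning determines whether the phase contains $t$. Suppose that it does. The offsets of this phase are still independent and uniform.

We claim that, for every level $j$, the evolution of $N_j$ and the moment at which $j$ ceases to be live are determined by $\theta_{j+1},\dots,\theta_{z+H}$. This follows by downward induction on $j$, from three facts:

- Step 1 updates $N_j$ using only $N_j$ and the new point.
- A refresh changes $N_j$ only if a level above $j$ is due. The new net is then a function of $N_{j+1}$ and $Q$.
- Level $j$ ceases to be live exactly when a net at a level at least $j$ exceeds $k$ points.

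Now condition also on $\theta_{j+1},\dots,\theta_{z+H}$. By the claim, this determines $u_j$, the critical times of level $j$, and the slacks at those times. The offset $\theta_j$ remains uniform.

If there is no critical time, level $j$ is not late. Otherwise let $s_0$ be the first critical time, and let $D=t-s_0+1$. After time $u_j$, the slack of level $j$ decreases by at most one per insertion. Hence every critical time $s$ satisfies
$$m_j(s)+1\ \ge\ m_j(s_0)+1-(s-s_0)\ >\ (\beta-1)D .$$
Since $T(m_j(s))$ divides $T(k)$, level $j$ is due at time $s$ with probability
$$\frac1{T(m_j(s))}<\frac2{m_j(s)+1}<\frac2{(\beta-1)D}.$$
There are at most $D$ critical times, so level $j$ is late with probability at most $2/(\beta-1)$.

A union bound over the $H$ levels gives $2H/(\beta-1)\le\delta$. Exactly one phase contains $t$, so the same bound holds without conditioning. ◀

▶ **Lemma 14.** *With probability at least $1-\delta$, the base at time $t$ satisfies $r_z\le2\delta\hat R^*$.*

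**Proof.** The value $\hat R^*>0$ at time $t$ is determined by the insertion sequence. Let $i^*$ be the largest integer with $r_{i^*}<2\hat R^*$. Invariant 1 gives $z\le i^*$.

If $z>i^*-L$, then $\sigma$ is congruent modulo $H$ to one of the $L$ fixed integers $i^*-L+1,\dots,i^*$. This has probability at most $L/H\le\delta$. Otherwise $r_z\le(1+\delta)^{-L}r_{i^*}\le2\delta\hat R^*$. ◀

**Proof of Theorem 1.** Lemmas 9 and 10 give the second and third claims. For $t\le k$ the cost is zero, so fix $t>k$. By Lemmas 12–14, with probability at least $1-2\delta$ we have both $W\subseteq S$ and $r_z\le2\delta\hat R^*$. In that event, Lemma 9 and Invariant 1 give
$$\mathrm{cost}(S)\le r_\ell+11r_z\le(2+24\delta)\hat R^*.$$
Otherwise the cost is at most $44\hat R^*$. Therefore
$$\mathbb E[\mathrm{cost}(S)]\le(2+24\delta+88\delta)\hat R^*=(2+\varepsilon)\hat R^*\le(2+\varepsilon)R^*.$$
◀

## 5 Deterministic Incremental k-Center Clustering

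This section proves Theorem 2, and its notation is independent of Section 4. Let $h=\lfloor\log_2k\rfloor$. For ratio $4+\varepsilon$, set
$$\delta=\frac\varepsilon7,\qquad L=1+\Big\lceil\log_{1+\delta}\frac1\delta\Big\rceil,\qquad q=\lceil\log_2L\rceil,\qquad b=2q+10 .$$
For ratio 4, set $\delta=0$ and $b=2h+4$.

**State of the algorithm.** We maintain a non-decreasing radius $\rho$, initially 0, and a list $W$ of at most $k$ *pivots*, initially empty. Each pivot $w$ has a *proxy* $\pi(w)\in P$. The solution is $S=\{\pi(w):w\in W\}$. A pivot is *settled* if $\mathrm{dist}(w,\pi(w))\le\delta\rho$.

Position $i$ of the list has *depth* $k-i+1$. For $0\le a\le h$, *bucket* $a$ consists of the positions with depth in $[2^a,2^{a+1})$. Let $W_a$ be the set of pivots of depth at least $2^a$. This is a prefix of the list, with $W_0=W$ and $W_{h+1}=\emptyset$.

Let $s_a$ be the last time at which bucket $a$ was rebuilt, initially $-\infty$. The bucket is *locked* at time $t$ if $t-s_a\le2^{a-1}$. Bucket 0 is never locked when an insertion begins.

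**Invariants for the approximation ratio.** The following hold at the end of every time $t$.

- **Invariant 5:** $\mathrm{cost}(W)\le\rho\le2(1+\delta)\hat R^*$.
- **Invariant 6:** If $s_a$ is finite, every point of $P_{s_a}$ is within distance $\max\{\rho,\mathrm{sep}(W_a)\}$ of $W_a$.
- **Invariant 7:** Every pivot $w$ satisfies $\mathrm{dist}(w,\pi(w))\le(1+\delta)\rho$.
- **Invariant 8:** Every unsettled pivot lies in a bucket that is locked at time $t+1$.

### 5.1 Incremental Algorithm

**Algorithm 2.** Insertion of a point $p$ at time $t$.

1. If $\mathrm{dist}(p,W)\le\rho$, go to Step 4.
2. If $|W|<k$, append $p$ to $W$, set $\pi(p)\leftarrow p$, and go to Step 4.
3. Perform a *rebuild*.
   - (a) Let $g=\mathrm{sep}(W\cup\{p\})$. Let $c$ be the smallest index of a locked bucket, or $c=h+1$ if no bucket is locked.
   - (b) Cut the list back to $K=W_c$. While $|W|<k$ and $\mathrm{cost}(W)>\rho$, append a point of $P$ farthest from $W$. Set $s_a\leftarrow t$ for all $a<c$.
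   - (c) If $p$ was appended, it is its own proxy. Every other appended pivot takes the old proxy of its nearest pivot in the old list.
   - (d) Let $\lambda=\max\{g,\mathrm{cost}(W)\}$. If $\lambda>\rho$, set $\rho\leftarrow(1+\delta)\lambda$ and call the rebuild *raising*.
4. Repeat $b$ times, or until all pivots are settled: take the last unsettled pivot $w$ in the list and set $\pi(w)\leftarrow w$.

### 5.2 Analysis of the Incremental Algorithm

We use induction on time. In the proofs for time $t$, all four invariants are assumed for earlier times.

#### 5.2.1 Proofs of Invariants 5–7

▶ **Lemma 15.** *Invariants 5 and 6 are satisfied.*

**Proof.** Without a rebuild, Invariant 5 is immediate. If Step 2 adds $p$ to $W_a$, then $W_a$ is the entire list. It covers all points within distance $\rho$, so Invariant 6 is preserved.

Now consider a rebuild, and let $\rho$ denote the radius before Step 3(d). The prefixes $W_a$ with $a\ge c$ do not change. Fix $a<c$, let $f=\mathrm{cost}(W_a)$, and suppose that $f>\rho$. We show that $\mathrm{sep}(W_a)\ge f$, which gives Invariant 6.

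Since $f>\rho$, all positions of buckets $a,\dots,c-1$ were filled. By the farthest-point rule, each pivot in these buckets is at distance at least $f$ from all its predecessors. It remains to prove that $\mathrm{sep}(K)\ge f$.

Suppose not. Then $c\le h$. By Invariant 6 for bucket $c$, every point of $P_{s_c}$ is at distance less than $f$ from $K$. On the other hand, the $2^{c-1}$ pivots of bucket $c-1$ and a point farthest from $W_a$ are all at distance at least $f$ from $K$. These $2^{c-1}+1$ distinct points were thus inserted after time $s_c$. This contradicts the fact that bucket $c$ is locked.

For Invariant 5, Step 3(d) ensures that the final radius is at least $\mathrm{cost}(W)$. Lemma 5 gives $g\le2\hat R^*$. If $f=\mathrm{cost}(W)>\rho$, then the case $a=0$ shows that $W$ and a point farthest from it form $k+1$ points at pairwise distances at least $f$. Hence $f\le2\hat R^*$. So every raising rebuild has $\lambda\le2\hat R^*$. ◀

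▶ **Lemma 16.** *Invariant 7 is satisfied.*

**Proof.** Only a pivot $w\ne p$ appended in a rebuild needs consideration. Let $\rho$ be the old radius and let $u$ be the old pivot nearest to $w$. Then $\mathrm{dist}(w,u)\le\rho<\mathrm{dist}(w,K)$, so $u$ was in a bucket of index less than $c$. That bucket was not locked, so $u$ was settled by Invariant 8. Thus $\mathrm{dist}(w,\pi(w))\le\rho+\delta\rho$. ◀

#### 5.2.2 Proof of Invariant 8

▶ **Lemma 17.** *Suppose that two consecutive rebuilds, at times $t_1<t_2$, are both not raising. Then the first appends fewer than $2(t_2-t_1)$ pivots.*

**Proof.** Let $c$ and $K$ belong to the first rebuild. The radius has the same value $\rho$ throughout. When the second rebuild begins, the list is full. Each pivot after $K$ is at distance greater than $\rho$ from its predecessors, and the new point is at distance greater than $\rho$ from the list.

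If $\mathrm{sep}(K)>\rho$, then the second rebuild has $g>\rho$ and is raising. So $\mathrm{sep}(K)\le\rho$, and in particular $c\le h$. By Invariant 6, the set $K$ covers $P_{s_c}$ within distance $\rho$, where $s_c$ is taken before the second rebuild. The $2^c-1$ pivots after $K$ and the new point were therefore inserted after time $s_c$. This gives $t_2-s_c\ge2^c$.

Bucket $c$ was locked at time $t_1$, so $t_2-t_1\ge2^{c-1}$. The first rebuild appends at most $2^c-1$ pivots. ◀

▶ **Lemma 18.** *Invariant 8 is satisfied.*

**Proof.** Suppose that it first fails at time $t$, for a pivot $w$ in bucket $a$. Pivots appended in Step 2 are settled, so $w$ was appended in the rebuild at time $s=s_a$. A settled pivot stays settled until it is cut from the list. Hence $w$ was unsettled throughout $[s,t]$. Since this is the first failure, the number of times in this interval is
$$D=t-s+1=\lfloor2^{a-1}\rfloor+1>2^{a-1}.$$

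During $[s,t]$, Step 4 settles $bD$ pivots, all in buckets $0,\dots,a$. Each was appended by a rebuild in $[s,t]$, and each appended pivot is settled at most once. We show that fewer than $bD$ pivots are appended to these buckets by rebuilds.

The rebuild at time $s$ contributes fewer than $2^{a+1}<4D$ pivots. Rebuilds in $(s,t]$ affect only buckets $j<a$. Successive rebuilds of bucket $j$ are more than $2^{j-1}$ time steps apart. So during $(s,t]$ they append at most $2^j\cdot D/2^{j-1}=2D$ pivots to it. The total is less than $(2h+4)D$, which settles the case $\delta=0$.

Now let $\delta>0$, and let $\rho_s$ be the radius at the end of time $s$. By Invariant 7, $\mathrm{dist}(w,\pi(w))\le(1+\delta)\rho_s$. After $L$ further raising rebuilds we would have $\delta\rho\ge\delta(1+\delta)^L\rho_s\ge(1+\delta)\rho_s$, and $w$ would be settled. Thus fewer than $L$ rebuilds in $(s,t]$ are raising.

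Call a rebuild in $(s,t]$ *exceptional* if it is raising, immediately precedes a raising rebuild in this interval, or is the last one in the interval. There are fewer than $2L$ exceptional rebuilds. By Lemma 17, all the others together append at most $2D$ pivots. The exceptional ones append at most
$$\sum_{0\le j<a}\min\{2L\cdot2^j,\ 2D\}\ \le\ 2qD+2L\cdot2^{a-q}\ <\ 2qD+4D$$
pivots. Here we used the bound $2D$ for the $q$ largest indices and the bound $2L\cdot2^j$ for the rest.

The total is less than $4D+2D+2qD+4D=bD$, a contradiction. ◀

#### 5.2.3 Approximation Ratio and Worst-Case Recourse

**Proof of Theorem 2.** By Invariants 5 and 7,
$$\mathrm{cost}(S)\le(2+\delta)\rho\le2(2+\delta)(1+\delta)\hat R^*\le(4+7\delta)R^*.$$
This is $(4+\varepsilon)R^*$ for the first choice of parameters and $4R^*$ for the second.

Steps 1–3 introduce no new proxy other than $p$, and Step 4 introduces at most $b$. The worst-case recourse is therefore at most $b+1$. This is $O(\log(1/\varepsilon))$ for the first choice and $O(\log(k+1))$ for the second. The update time is dominated by the farthest-point traversal, which takes $O(nk)$ time. ◀

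## 6 Lower Bound on the Expected Approximation Ratio

For completeness, we check that the reduction of Hsu and Nemhauser [12] also applies to expected ratios.

**Proof of Corollary 3.** Theorem 1 shows that the infimum is at most 2. Suppose that a polynomial-time algorithm has expected ratio at most $2-\eta$ for a constant $\eta>0$. Given a graph with more than $k$ vertices, place adjacent vertices at distance 1 and all other pairs at distance 2. Insert the vertices in a fixed order.

Every solution has cost 1 or 2, and it has cost 1 exactly when it is a dominating set. If a dominating set of size at most $k$ exists, the expected final cost is at most $2-\eta$. The algorithm then finds such a set with probability at least $\eta$, and its output can be verified. Repeating it a constant number of times puts Dominating Set in RP. ◀

## References

1. M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*, pages 2677–2727, 2023.
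2. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.
3. S. Bhattacharya, M. Costa, E. Farokhnejad, S. Lattanzi, and N. Parotsidis. Almost optimal fully dynamic k-center clustering with recourse. In *ICML*, 2025.
4. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. In *STOC*, pages 626–635, 1997.
5. C. Fan. Dynamic k-median with worst-case update time and recourse. arXiv:2611.17296, 2026.
6. S. Forster and A. Skarlatos. Dynamic consistent k-center clustering with optimal recourse. In *SODA*, pages 212–254, 2025.
7. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38:293–306, 1985.
8. M. Grilnberger and A. Skarlatos. Adaptive fully dynamic k-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726, 2026.
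9. M. Grilnberger and A. Skarlatos. Incremental consistent k-center clustering. In *APPROX/RANDOM*, Article 29, 2026. doi:10.4230/LIPIcs.APPROX/RANDOM.2026.29.
10. S. Guha. Tight results for clustering and summarizing data streams. In *ICDT*, pages 268–275, 2009.
11. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.
12. W.-L. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. *Discret. Appl. Math.*, 1(3):209–215, 1979.
13. L. Kozma. The price of incrementality in k-center clustering. arXiv:2606.08713, 2026.
14. J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, and R. Jayaram. Fully dynamic consistent k-center clustering. In *SODA*, 2024.
15. S. Lattanzi and S. Vassilvitskii. Consistent k-clustering. In *ICML*, pages 1975–1984, 2017.
16. R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. In *APPROX/RANDOM*, pages 165–178, 2008.
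17. N. Solomon and S. Solomon. A generalized matching reconfiguration problem. In *ITCS*, 2021.
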